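# On the Order of the Remainder in the Probability of Error at an Optimal Feature Selection Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For normal populations and the Bayes classifier, Peters proved that the probability of misclassification $g$ is Gateaux differentiable at every $k\times n$ feature selection matrix $B$ that minimizes it locally. This note shows how far that theorem can be improved. Along each ray from such a matrix, $g(B+sC)=g(B)+Q(C)s^2+O(s^{2+\varepsilon})$. For $k\ge2$, the supremum of the $\varepsilon$ valid for all problems with $k$ features lies between a constant times $3^{-k}$ and $2^{1-k}$. A number strictly between 2 and 3 is the exact order of the remainder in some problem if and only if it is rational. The least number of features needed is then of the order of the logarithm of its denominator.

## 1. Introduction.

Consider $m$ normal populations $\pi_i$ in $R^n$, with means $\mu_i$, positive definite covariances $\Sigma_i$ and prior probabilities $\alpha_i>0$. A $k\times n$ matrix $B$ of rank $k$ reduces an observation $x$ to the features $y=Bx$, whose density in $\pi_i$ is

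$$P_i(y,B)=(2\pi)^{-k/2}|B\Sigma_iB^T|^{-1/2}\exp\left[-\tfrac12(y-B\mu_i)^T(B\Sigma_iB^T)^{-1}(y-B\mu_i)\right].$$

The Bayes rule based on $y$ is correct with probability

$$h(B)=\int_{R^k}\max_i\alpha_iP_i(y,B)\,dy,$$

and its probability of error is $g(B)=1-h(B)$. Both depend only on the kernel of $B$.

The minimization of $g$ by means of its first variation is studied in [4]. Peters [10] characterized the matrices at which $g$ is not Gateaux differentiable, and showed that no local minimizer is among them. At a local minimizer, therefore, $g(B+sC)=g(B)+o(s)$ for every $C$. We ask how much more smoothness optimality forces.

We show that, as $s\to0+$,

$$g(B+sC)=g(B)+Q(C)s^2+O(s^{2+\varepsilon}),\tag{1}$$

with $\varepsilon$ an absolute constant times $3^{-k}$, whatever $m$ and $n$ may be. We then construct problems in which the remainder has any prescribed rational order between 2 and 3. For each $k\ge2$, one of them uses $k$ features and has remainder of order $s^{2+2^{1-k}}$. Thus no positive $\varepsilon$ serves for all $k$, and the exponential dependence on $k$ is necessary. In these examples the minimum is global and nondegenerate, and the optimal kernel is unique. We know of no earlier bound, in either direction, on the best $\varepsilon$ in (1).

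Several of the tools are borrowed. Expansions of subanalytic integrals in powers and logarithms come from [1], [2] and [8]. Those results do not bound the denominators of the exponents, and they do not cover a normal density on all of $R^k$. The relation between exponents and monodromy is classical [9], [11], and volumes of semialgebraic sets are treated as periods in [7]. Kollár [6] bounds the Łojasiewicz exponent of a maximum of polynomials using a perturbation and a Chern class computation like those below. Our examples begin with a one-sided form of the familiar chain of squares [6, Example 1].

## 2. Main Results.

Write $t_+=\max(t,0)$, and write $f\asymp f'$ if $f/f'$ stays between two positive constants. The letters $K$ and $\kappa$ denote positive constants, which may depend on the populations and may change from line to line.

Let $\varphi$ be Euler's function and put

$$N=1+\max_{1\le j\le\min(k,m)}2^j\binom{k-1}{j-1}.$$

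Let $\Lambda$ be the set of rationals whose reduced denominator $q$ satisfies $\varphi(q)\le N$, and let $D=D(k,m)$ be the largest such $q$. The number $2^j\binom{k-1}{j-1}$ is $2\cdot3^{k-1}$ times a binomial probability with parameters $k-1$ and $2/3$. Hence $N=O(3^k/\sqrt k)$. Since $q/\varphi(q)=O(\log\log q)$ [5, Theorem 328],

$$D(k,m)=O(3^k),\tag{2}$$

with an absolute constant.

Call a function of small $s>0$ *admissible* if for every $A$ it has the form

$$\sum c_{ab}\,s^a(\log s)^b+O(s^A),$$

where the sum is finite, $a\in\Lambda$, and $b$ is a nonnegative integer. In any such representation, even with exponents outside $\Lambda$, the coefficients with $a<A$ are unique. Admissible functions form a vector space. A function that is within $O(s^A)$ of an admissible function for arbitrarily large $A$ is itself admissible.

We use two results on globally subanalytic functions, called subanalytic below. These are the functions definable from polynomials and from analytic functions restricted to compact boxes.

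**(A)** ([2]; [1, Theorem 1.3].) If $f(x,y)$ is subanalytic and integrable in $y$ for each $x$, then $\int f(x,y)\,dy$ is a polynomial in finitely many subanalytic functions of $x$ and logarithms of positive subanalytic functions of $x$.

**(B)** ([8]; [1, Theorem 2.4 and Lemma 2.6], applied to the cells adjoining $s=0$.) Let finitely many subanalytic functions of $(u,s)\in R\times(0,s_0)$ be given. There are a finite set $U\subset R$ and a positive subanalytic function $\delta(u)$ such that, over each component of $R\setminus U$ and for $0<s<\delta(u)$, each of the functions has the form

$$a_0(u)\,s^{r}\,V\big(a_1(u),\dots,a_d(u),\,b_0(u)s^{1/p}\big).$$

Here $r$ is rational, $p$ is a positive integer, and the $a_i$ and $b_0$ are subanalytic. The argument of $V$ is bounded, and $V$ is analytic and nonzero on a neighborhood of the closure of its range.

**Theorem 1:** For every $k\times n$ matrix $B$ of rank $k$ and every $k\times n$ matrix $C$, the function $s\mapsto h(B+sC)$ is admissible.

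**Proof:** Choose $0<s_0<1$ so that $B+sC$ has rank $k$ for $|s|\le s_0$. Put

$$f_i(y,s)=\log\big(\alpha_iP_i(y,B+sC)\big),\qquad M(y,s)=\max_if_i(y,s).$$

Each $f_i$ is quadratic in $y$. Its coefficients are analytic in $s$, and its quadratic part is uniformly negative definite. For integers $r\ge1$ let

$$W_r(u,s)=\int_{R^k}(M(y,s)-u)_+^r\,dy.$$

Since $e^M=\int e^u(M-u)_+\,du$,

$$h(B+sC)=\int_{-\infty}^{\infty}e^uW_1(u,s)\,du.\tag{3}$$

Steps 1) to 3) show that $W_r(u,\cdot)$ is admissible for each fixed $u$ and $r$. Steps 4) and 5) carry out the integration in $u$.

1\) *General position.* Regard polynomials of degree at most two as defining quadrics in complex projective $k$-space. Say that $m$ such polynomials are in general position if their quadrics and the hyperplane at infinity are smooth and every subfamily meets transversally.

Choose real polynomials $\beta_1,\dots,\beta_m$ of degree at most two so that, for each $i$, the $m$ polynomials $\beta_i$ and $\beta_i-\beta_j$ $(j\ne i)$ are in general position. This is possible because, by Bertini's theorem, each $i$ imposes a nonempty Zariski open condition.

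Fix an integer $A\ge1$. Let $\tilde f_i(y,s)$ be the Taylor polynomial in $s$ of $f_i-u$ through degree $A-1$, plus $s^A\beta_i(y)$. As $s\to\infty$, $s^{-A}\tilde f_i\to\beta_i$. So the $\tilde f_i(\cdot,s)$ satisfy the condition imposed on the $\beta_i$ for all but finitely many complex $s$. In particular they satisfy it on a punctured disc $\Delta$ about 0.

For small real $s$, all the $f_i-u$ and $\tilde f_i$ are negative outside a fixed ball. Therefore

$$W_r(u,s)=\sum_iI_i(s)+O(s^A),\qquad I_i(s)=\int_{G_i(s)}\tilde f_i(y,s)^r\,dy,$$

where $G_i(s)=\{y\in R^k:\tilde f_i\ge0,\ \tilde f_i\ge\tilde f_j\text{ for all }j\}$. It suffices to show that each $I=I_i$ is admissible. By (A) and (B), for small $s>0$ there is a convergent expansion

$$I(s)=\sum_{a,b}c_{ab}\,s^a(\log s)^b.\tag{4}$$

In it $b$ is bounded, and the $a$ are bounded below and have a common denominator. We must show that $c_{ab}\ne0$ implies $a\in\Lambda$.

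2\) *Continuation around $s=0$.* Let $Y_1(s),\dots,Y_m(s)\subset\mathbb C^k$ be the quadrics $\tilde f_i=0$ and $\tilde f_i=\tilde f_j$ $(j\ne i)$, and let $Y(s)$ be their union.

By general position and a partition of unity, vector fields on $\Delta$ lift to vector fields on $\mathbb P^k\times\Delta$ tangent to all the quadrics and to the hyperplane at infinity. Their flows trivialize the family $(\mathbb C^k;Y_1(s),\dots,Y_m(s))$ locally over $\Delta$. Over the positive real axis the lift can be averaged with its complex conjugate. Its flow then preserves real points and carries the sets $G_i(s)$ to one another.

Each $G_i(s)$ is a compact manifold with corners whose boundary lies in $Y(s)$. These sets thus define a parallel family of classes

$$\gamma(s)\in H_k(\mathbb C^k,Y(s);\mathbb Q),$$

which we transport over the universal cover of $\Delta$.

The form $\omega=\tilde f_i^{\,r}\,dy_1\wedge\dots\wedge dy_k$ is closed on $\mathbb C^k$ and vanishes on each $Y_j(s)$. So $\int_{\gamma(s)}\omega$ is well defined and continuous, and it extends $I(s)$. It is also holomorphic. Indeed, its integral around a small triangle is, up to sign, the integral of the closed form $\omega\wedge ds$ over the chain swept out by $\gamma$. By Stokes' theorem this equals, up to sign, the integral over the chain swept out by $\partial\gamma$ above the solid triangle. That chain lies in complex hypersurfaces of $\mathbb C^{k+1}$, on which $\omega\wedge ds$ vanishes. Morera's theorem now applies.

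Put $s=e^t$ and call the continued function $\hat I(t)$. By (4) and the identity theorem, $\hat I(t)=\sum c_{ab}e^{at}t^b$ in a left half plane. Let $T$ be the monodromy on $H_k(\mathbb C^k,Y(s);\mathbb Q)$, and let $\chi(z)=\sum\chi_lz^l\in\mathbb Q[z]$ be its characteristic polynomial. Since $\chi(T)=0$,

$$\sum_l\chi_l\,\hat I(t+2\pi\mathrm i\,l)=0.$$

Suppose $a$ occurs in (4), and take the largest $b$ with $c_{ab}\ne0$. The coefficient of $e^{at}t^b$ in the last equation is $\chi(e^{2\pi\mathrm ia})c_{ab}$, so $\chi(e^{2\pi\mathrm ia})=0$. If $q$ is the reduced denominator of $a$, it follows that $\chi$ has an irreducible factor over $\mathbb Q$ of degree $\varphi(q)$.

3\) *The factors of $\chi$.* The monodromy is induced by a diffeomorphism preserving every $Y_j$. It therefore acts on the exact sequence of the pair $(\mathbb C^k,Y)$, and on the Mayer–Vietoris sequences obtained by adding one quadric at a time. By induction on the number of quadrics, each irreducible factor of $\chi$ divides the characteristic polynomial of the monodromy on a homology group of $\mathbb C^k$ or of some $Y_J=\bigcap_{l\in J}Y_l$.

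If $Y_J$ is nonempty, then $j=|J|\le\min(k,m)$, and $Y_J$ is a smooth projective complete intersection of $j$ quadrics with a smooth hyperplane section removed. By the Lefschetz hyperplane theorem and duality, its reduced rational homology is concentrated in degree $k-j$. The Chern class formula for complete intersections gives its Euler characteristic as the coefficient of $t^k$ in

$$(1+t)^k\left(\frac{2t}{1+2t}\right)^j.$$

(See [3, Chapter 5] for these facts, and compare [6, Proposition 13].) Writing the coefficient as a residue and substituting $t=x/(1-x)$, we find that it is the coefficient of $x^{k-j}$ in $2^j(1-x)^{-1}(1+x)^{-j}$, namely

$$2^j\sum_{l=0}^{k-j}(-1)^l\binom{j-1+l}{l}.$$

The terms alternate and do not decrease in size, so this number is at most $2^j\binom{k-1}{j-1}$ in absolute value. Every Betti number of $Y_J$ is therefore at most $N$. Hence $\varphi(q)\le N$, and $W_r(u,\cdot)$ is admissible.

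4\) *Dependence on $u$.* Fix an irrational $A>0$. We claim that there are a nonempty finite set $U$ and an integer $w$ such that, with $\rho(u)=\min\{\operatorname{dist}(u,U),(1+|u|)^{-1}\}$,

$$\Big|W_1(u,s)-\sum_{a<A,\;b}c_{ab}(u)s^a(\log s)^b\Big|\le K\rho(u)^{-w}s^A,\qquad|c_{ab}(u)|\le K\rho(u)^{-w}\tag{5}$$

for $u\notin U$ and $0<s<s_0$. The sum runs over a fixed finite set of pairs, and the $c_{ab}$ are measurable.

Apply (A) to $W_1$, and then (B) to the subanalytic functions that arise. A subanalytic function of one variable is continuous off a finite set, and has at most power growth at those points and at infinity. So, after enlarging $U$, a constant times a power of $1/\rho$ bounds $1/\delta$, all the functions $|a_0|$ and $|b_0|$, and $1/|a_0|$ wherever $a_0\ne0$.

Expand each $V$ and $\log|V|$ by Taylor's formula in the last argument, about 0. The segments involved lie in the compact closure of the range of the argument, where each derivative is bounded. This gives expansions of the form (5), to any order, for the subanalytic functions and logarithms in (A), valid for $s<\delta(u)$. Sums and products preserve this property, so (5) holds for $s<\delta(u)$.

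For $s\ge\delta(u)$, use $0\le W_1\le K(1+|u|)^{1+k/2}$. Both $W_1$ and the finite sum are then bounded by a constant times a power of $1/\rho$, and $1\le(s/\delta(u))^A$. Increasing $w$ and $K$ proves the claim.

By step 3) and the uniqueness of coefficients, $c_{ab}(u)=0$ unless $a\in\Lambda$.

5\) *Integration in $u$.* The bounds in (5) need not be integrable near $U$, so we modify the weight $e^u$. Choose $u_0<\min U$ and a polynomial $P$ such that $e^u-P(u)$ vanishes to order $w$ at each point of $U$. Put

$$\psi(u)=e^u-P(u)1_{\{u>u_0\}}.$$

There is a $u_1$, independent of $s$, such that $W_1=0$ for $u\ge u_1$. The function $\psi\rho^{-w}$ is integrable on $(-\infty,u_1)$. By (5), $\int\psi W_1\,du$ is thus a finite sum of terms $c\,s^a(\log s)^b$ with $a\in\Lambda$, plus $O(s^A)$.

The rest of (3) is a linear combination of the functions

$$\int_{u_0}^\infty(u-u_0)^lW_1(u,s)\,du=\frac{W_{l+2}(u_0,s)}{(l+1)(l+2)},$$

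and these are admissible by step 3). Since $A$ can be arbitrarily large, $h(B+sC)$ is admissible. Q.E.D.

**Theorem 2:** If $g$ has a local minimum at $B$, then for each $C$ there is a number $Q(C)\ge0$ such that (1) holds, as $s\to0+$, for every $\varepsilon<1/D(k,m)$.

**Proof:** Let $R_1,\dots,R_m$ be a partition of $R^k$ into Bayes decision regions for $B$, and put

$$\ell(s)=\sum_i\alpha_i\int_{R_i}P_i(y,B+sC)\,dy.$$

This function is smooth near 0. For small $s$ of either sign,

$$\ell(s)\le h(B+sC)\le h(B)=\ell(0).$$

Hence $\ell'(0)=0$, and $0\le g(B+sC)-g(B)\le Ks^2$.

By Theorem 1 this difference is admissible. The bound excludes all terms with $a<2$, and all terms with $a=2$ and $b>0$. Every $a\in\Lambda$ that exceeds 2 is at least $2+1/D$. Q.E.D.

We turn to the examples. In each of them one population is assigned no region at the optimum, although its weighted density touches the maximum of the others at one point. A displacement of size $s$ gives it an advantage of order $s$ on a region whose volume we can prescribe. For $c\in R^k$ write $B(c)$ for the $k\times(k+1)$ matrix $(I_k,\;c)$, and let $e_1$ be the first coordinate vector.

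**Theorem 3:** Let $a=2+p/q$, with integers $0<p<q$. For some $k\le5\log_2q+10$ there are $m\le2k+2$ normal populations in $R^{k+1}$ with the following properties.

(i) The minimum of $g$ over all matrices of rank $k$ is attained exactly at those with the same kernel as $B(0)$. The functions $\alpha_iP_i(\cdot,B(0))$ are distinct.

(ii) As $c\to0$, $g(B(c))=g(B(0))+c^T\Theta c+O(|c|^a)$, with $\Theta$ positive definite.

(iii) For some $\gamma>0$, as $s\to0+$,

$$g(B(se_1))=g(B(0))+\Theta_{11}s^2-\gamma s^a+o(s^a).$$

If $a=2+2^{1-k}$ with $k\ge2$, the same holds with that value of $k$ and with $m=k+3$.

**Proof:**

1\) *A system of quadratic inequalities.* We construct at most $2k$ distinct nonzero polynomials $F_j$ on $R^k$, of degree at most two and vanishing at 0, with the following property. If $F=\max_jF_j$ and $S_t=\{F\le t\}$, then as $t\to0+$,

$$\sup_{y\in S_t}|y|\to0,\qquad\operatorname{vol}S_t\asymp t^{a-1}.\tag{6}$$

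The first assertion implies that $F>0$ except at the origin. Assume $0<t\le1$.

Begin with variables $x_1,\dots,x_J$, put $x_0=0$, and take the polynomials

$$x_i^2-x_{i-1},\qquad1\le i\le J.$$

If all of them are at most $t$, then $|x_i|\le2t^{2^{-i}}$ by induction. Conversely, all of them are at most $t$ on the box

$$\tfrac14t^{2^{-i}}\le x_i\le\tfrac12t^{2^{-i}},\qquad1\le i\le J.\tag{7}$$

These variables contribute the exponent $1-2^{-J}$ to the volume.

For $a=2+2^{1-k}$, take $J=k-1$ and add one variable $v$, with the polynomials $-v$ and $v-x_{J-1}$. On $S_t$ we have $|v|\le3t^{2^{1-J}}$, and over (7) every $v$ in $[0,\frac14t^{2^{1-J}}]$ is allowed. The volume exponent is $1-2^{-J}+2^{1-J}=a-1$, and $k+1$ polynomials have been used.

For general $a$, choose $J$ with $3q\le2^Jp<6q$. Starting from $q$, halve when the number is even and subtract 1 when it is odd, until 1 is reached. In increasing order the resulting numbers are

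$$1=d_1<d_2<\dots<d_L=q,\qquad L\le2\log_2q+1.$$

For $l\ge2$ we have $d_l=d_{l-1}+d_{l'}$, where $l'$ is $l-1$ or 1. Also $d_{l+2}\ge2d_l$, so $\sum d_l\le4q$.

The integer $q+2^Jp-\sum d_l$ therefore lies in $[0,7q)$. Subtract at most six copies of $q$ from it to leave a remainder less than $q$. Since $d_{l+1}\le2d_l$, the greedy algorithm writes this remainder as a sum of distinct $d_l$. Thus

$$\sum_{l=1}^Ld_l+\sum_{i=1}^Id_{l_i}=q+2^Jp,\qquad I\le L+5,\tag{8}$$

for suitable indices $l_i$.

Add variables $z_1,\dots,z_L,v_1,\dots,v_I$ and the polynomials

$$-z_1,\qquad z_L-x_J,$$

$$z_{l-1}z_{l'}-z_l,\qquad z_l-2z_{l-1}z_{l'}\qquad(2\le l\le L),$$

$$-v_i,\qquad v_i-z_{l_i}\qquad(1\le i\le I).$$

There are now $k=J+L+I\le5\log_2q+10$ variables and at most $2k$ polynomials. Put $\tau=t^{1/(2^Jq)}$, so that $t\le\tau^q\le\tau^{d_l}$.

On $S_t$ we have $z_L\le x_J+t\le3\tau^q$. If $z_1>3\tau$, the inequalities $z_l\ge z_{l-1}z_{l'}-t$ would give $z_l>3\tau^{d_l}$ for every $l$, which is false for $l=L$. Hence $-t\le z_1\le3\tau$. From $|z_l|\le2|z_{l-1}z_{l'}|+t$ we get $|z_l|\le K\tau^{d_l}$, and then $|v_i|\le K\tau^{d_{l_i}}$.

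Conversely, take $x$ in (7), and choose successively

$$z_1\in[\tau/8,\tau/4],\qquad z_l\in[z_{l-1}z_{l'},\,2z_{l-1}z_{l'}],\qquad v_i\in[0,z_{l_i}].$$

By induction, $(\tau/8)^{d_l}\le z_l\le\frac12(\tau/2)^{d_l}$. In particular $z_L\le\tau^q/4\le x_J$, so the point lies in $S_t$. The intervals for $z_l$ and $v_i$ have lengths at least $(\tau/8)^{d_l}$ and $(\tau/8)^{d_{l_i}}$. By (8),

$$\operatorname{vol}S_t\asymp t^{1-2^{-J}}\tau^{q+2^Jp}=t^{1+p/q}.$$

This proves (6).

2\) *The populations.* Adjoin to the $F_j$ the two polynomials $F_0=0$ and $F_*=K_0(|y|^2-1)$. Here $K_0\ge1$ is so large that $F_*>F$ for $|y|\ge2$. Put $G=\max(F,F_*)$. Then $G\ge0$, $G\ge|y|^2-1$, and $G=F$ on the unit ball.

For each index $j$, including $0$ and $*$, let

$$p_j(y)=Z^{-1}\exp\left[-\tfrac12|y+e_1|^2+\eta F_j(y)\right].$$

Fix $\eta>0$ so small that each exponent has negative definite quadratic part, and choose $Z$ so that the numbers $\alpha_j=\int p_j$ sum to 1.

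In $\pi_j$ let the observation be $(Y,\xi)\in R^k\times R$, where $Y$ has the normal density $p_j/\alpha_j$ and $\xi$ is independent of $Y$. Let $\xi$ be $N(0,1)$ for $j\ne0$ and $N(\nu,1)$ for $j=0$. The number $\nu\in[0,1]$ will be chosen last.

The features selected by $B(c)$ are $Y+c\xi$. Write $p_j(y,c)=\alpha_jP_j(y,B(c))$, so that the functions $p_j(y,0)=p_j(y)$ are distinct. The covariance of the features exceeds that of $Y$ by $cc^T$. Hence, uniformly in $y$ and $\nu$ for small $c$,

$$\begin{aligned}\log p_j(y,c)&=\log p_j(y)+O\big(|c|^2(1+|y|^2)\big),\qquad j\ne0,\\ \log p_0(y,c)&=\log p_0(y)+\nu c^T(y+e_1)+O\big(|c|^2(1+|y|^2)\big).\end{aligned}\tag{9}$$

Writing $h_\nu$ for $h$, we have $h_\nu(B(c))=H(c)+E_\nu(c)$, where

$$H(c)=\int\max_{j\ne0}p_j(y,c)\,dy,\qquad E_\nu(c)=\int\Big(p_0(y,c)-\max_{j\ne0}p_j(y,c)\Big)_+dy.$$

The function $H$ does not depend on $\nu$, and $E_\nu(0)=0$.

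3\) *The term $E_\nu$.* By (9), the logarithm of $p_0(y,c)/\max_{j\ne0}p_j(y,c)$ is

$$\nu c^T(y+e_1)-\eta G(y)+O\big(|c|^2(1+|y|^2)\big).\tag{10}$$

If this is positive, then $G(y)\le K|c|(1+|y|^2)$. For small $c$ that forces $|y|<2$, and so $y\in S_{K|c|}$. At such points (10) is at most $K|c|$. By (6),

$$0\le E_\nu(c)\le K|c|^a\tag{11}$$

for small $c$, uniformly in $\nu$.

Now let $\nu>0$ be fixed and $c=se_1$. For small $s>0$, the set $S_{\nu s/(4\eta)}$ lies in the ball $|y|\le\frac14$. On this set (10) is at least $\frac34\nu s-\frac14\nu s-O(s^2)\ge\frac14\nu s$, and the densities are bounded away from zero. Thus, by (6) and (11),

$$E_\nu(se_1)\asymp s^a.\tag{12}$$

4\) *The term $H$.* In this step all indices are different from 0. Let $R_j$ be the set where $p_j$ is the strict maximum. These sets cover $R^k$ up to a null set. Put $\ell(c)=\sum_j\int_{R_j}p_j(y,c)\,dy$.

Since $p_j(y,c)$ is the expectation of $p_j(y-c\xi)$ with $\xi$ standard normal, Taylor's formula gives

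$$\ell(c)=H(0)-c^T\Theta c+O(|c|^4),\qquad c^T\Theta c=-\tfrac12\sum_j\int_{R_j}\partial_c^2p_j\,dy,$$

where $\partial_c$ denotes differentiation in $y$ along $c$.

To see that $\Theta$ is positive definite, restrict $\max_jp_j$ to a line parallel to $c\ne0$. The restriction is continuous, has finitely many smooth pieces, and decays with its derivative at infinity. The integral of its pointwise second derivative is therefore minus the sum of the jumps of its first derivative. These jumps are nonnegative because the function is a maximum.

If the line meets the open unit ball, then $p_*$ is the maximum far out on the line but not inside the ball. At the last point where $p_*$ takes over from another $p_j$, the polynomial $F_*-F_j$ changes sign along the line. Its degree is at most two, so this zero is simple and the jump is strictly positive. Such lines have positive measure, and Fubini's theorem gives $c^T\Theta c>0$.

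Next,

$$0\le H(c)-\ell(c)\le\sum_{i\ne j}\int_{R_i}\big(p_j(y,c)-p_i(y,c)\big)_+dy.$$

By (9), the integrand vanishes on $R_i$ unless $|F_i-F_j|\le K|c|^2(1+|y|^2)$, and it is at most $K|c|^2e^{-\kappa|y|^2}$ there.

For a nonconstant polynomial $f$ of degree at most two, and for $r\ge1$ and $t>0$,

$$\operatorname{vol}\{|y|\le r:\ |f(y)|\le t\}\le K_f\,r^kt^{1/2}.$$

This follows by integrating along lines in a direction in which the leading form of $f$ does not vanish. Each $F_i-F_j$ is nonconstant. Summing over the shells $r-1\le|y|<r$ gives $H(c)-\ell(c)=O(|c|^3)$. Hence

$$H(c)=H(0)-c^T\Theta c+O(|c|^3).\tag{13}$$

Since $a<3$, (11) and (13) prove (ii). By (12) and (13), for any fixed $\nu>0$,

$$g(B(0))+\Theta_{11}s^2-g(B(se_1))\asymp s^a.$$

The left side is admissible by Theorem 1, so its leading term is $\gamma s^a$ with $\gamma>0$. This proves (iii).

5\) *The minimum is global.* Since $a>2$, (11) and (13) give a $\delta>0$, independent of $\nu$, such that

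$$h_\nu(B(c))<H(0)=h_\nu(B(0))\qquad\text{for }0<|c|<\delta.$$

Suppose first that $\nu=0$. Then $\xi$ is independent of $Y$ and of the population, so $H(0)$ is the Bayes probability of correct classification from the whole observation. Thus $h_0(B)\le H(0)$ for every $B$.

If equality holds, the Bayes rule based on $Bx$ is also a Bayes rule based on $x$. The set on which it selects $\pi_*$ then equals $R_*\times R$ up to a null set, and it is invariant under translation by $\ker B$. The complement of $R_*$ in $R^k$ is bounded and has positive measure, so it is not invariant, even up to a null set, under any nonzero translation. Hence $\ker B$ is the last coordinate axis, which is $\ker B(0)$.

The possible kernels form a compact projective space on which $h_0$ is continuous. The kernels of $B(c)$ with $|c|<\delta$ form an open neighborhood of $\ker B(0)$. Outside it, $h_0\le H(0)-\delta'$ for some $\delta'>0$. Finally, $|h_\nu(B)-h_0(B)|\le\nu$ for all $B$, because the $L^1$ distance between the densities of $N(\nu,1)$ and $N(0,1)$ is at most $\nu$. Any $\nu$ with $0<\nu<\min(1,\delta')$ gives (i). Q.E.D.

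To combine these results, let $\varepsilon(k)$ be the supremum of the $\varepsilon$ for which (1) holds in every problem with $k$ features, at every local minimizer and in every direction. Say that an order $a$ *occurs with $k$ features* if, for some such problem, local minimizer and direction,

$$|g(B+sC)-g(B)-Q(C)s^2|\asymp s^a\qquad(s\to0+).$$

**Theorem 4:** There are absolute constants $c_1,c_2>0$ such that

$$c_13^{-k}\le\varepsilon(k)\le2^{1-k}\qquad(k\ge2),$$

and such that the following holds. A real number $a\in(2,3)$ occurs with some number of features if and only if it is rational. If its reduced denominator is $q$, the least number $k(a)$ of features with which it occurs satisfies

$$\log_3q-c_2\le k(a)\le5\log_2q+10.$$

**Proof:** The lower bound on $\varepsilon(k)$ follows from Theorem 2 and (2). If $a$ occurs with $k$ features, it is the leading exponent of an admissible function. It is therefore rational, and $q\le D(k,m)=O(3^k)$. The remaining assertions follow from Theorem 3. Q.E.D.

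## 3. Concluding Remarks.

Some small cases illustrate what can happen at a minimum. The first two are instances of Theorem 3.

**Case 1:** $k=2$, $n=3$, $m=5$. The polynomials $x_1^2,\ -v,\ v$ give a remainder of order $s^{5/2}$.

**Case 2:** $k=3$, $n=4$, $m=6$. The polynomials $x_1^2,\ x_2^2-x_1,\ -v,\ v-x_1$ give a remainder of order $s^{9/4}$.

**Case 3:** $k=1$, $n=3$, $m=3$. This case shows that $Q$ in (1) need not be a quadratic form, and that differentiability need not hold throughout any neighborhood of the minimizer. Take equal priors, $\mu_1=\mu_2=e_1=-\mu_3$, and

$$\Sigma_1=\operatorname{diag}(1,1+\eta,1-\eta),\qquad\Sigma_2=\operatorname{diag}(1,1-\eta,1+\eta),\qquad\Sigma_3=I,$$

with $0<\eta\le\frac12$. For a unit row $B=(b_1,b_2,b_3)$ the transformed variances are $1+t$, $1-t$ and $1$, where $t=\eta(b_2^2-b_3^2)$. Let $\Phi$ be the standard normal distribution function. Then, with an absolute constant $K$,

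$$h(B)\le\tfrac23\Phi(|b_1|)+K\eta(1-b_1^2),\qquad\Phi(1)-\Phi(|b_1|)\ge\tfrac12\Phi'(1)(1-b_1^2).$$

So for small $\eta$ the only minimizers of unit length are $\pm(1,0,0)$.

The maximum of the first two transformed densities is $\Phi'(y-b_1)+\frac12|t|\,|\Phi'''(y-b_1)|$, up to $O(t^2)$ in $L^1$. By dominated convergence, uniformly for $b_1$ near 1,

$$h(B)=\tfrac23\Phi(b_1)+\lambda(b_1)|t|+o(|t|),\qquad\lambda(b_1)=\tfrac16\int_0^\infty|\Phi'''(y-b_1)|\,dy>0.$$

At the minimizer $(1,0,0)$ this gives

$$Q(0,c_2,c_3)=\tfrac13\Phi'(1)(c_2^2+c_3^2)-\eta\lambda(1)\,|c_2^2-c_3^2|.$$

It also shows that $g$ is not Gateaux differentiable at the nearby points with $b_2=b_3\ne0$, in agreement with the criterion of [10].

Since $N\le1+2^mk^{m-1}$, Theorem 2 gives an $\varepsilon$ that is only polynomially small in $k$ when $m$ is fixed. Exponentially small values thus require the number of populations to grow with the number of features, as it does in Theorem 3. Finally, Theorem 4 determines $\log(1/\varepsilon(k))$ only up to a constant factor. We have not determined the exact rate between $2^{-k}$ and $3^{-k}$.

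## REFERENCES

1. R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, Duke Math. J. 156 (2011), 311–348. Statements are numbered as in arXiv:0911.4373.

2. G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, Illinois J. Math. 44 (2000), 884–888.

3. A. Dimca, Singularities and Topology of Hypersurfaces, Springer, New York, 1992.

4. L. F. Guseman, Jr., B. C. Peters, Jr. and H. F. Walker, On minimizing the probability of misclassification for linear feature selection, Ann. Statist. 3 (1975), 661–668.

5. G. H. Hardy and E. M. Wright, An Introduction to the Theory of Numbers, 5th ed., Oxford University Press, 1979.

6. J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999), 213–221. arXiv:math/9904161.

7. P. Lairez, M. Mezzarobba and M. Safey El Din, Computing the volume of compact semi-algebraic sets, Proc. ISSAC 2019. arXiv:1904.11705.

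8. J.-M. Lion and J.-P. Rolin, Théorème de préparation pour les fonctions logarithmico-exponentielles, Ann. Inst. Fourier 47 (1997), 859–884.

9. B. Malgrange, Intégrales asymptotiques et monodromie, Ann. Sci. École Norm. Sup. (4) 7 (1974), 405–430.

10. B. C. Peters, On Differentiating the Probability of Error in the Multipopulation Feature Selection Problem, II, Report #31, NAS-9-12777, University of Houston, Department of Mathematics, 1974.

11. F. Pham, Singularities of Integrals, Springer, London, 2011.
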